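# A short proof of the partial equivalence between $\ell_0$-regularized and $k$-sparsity constrained least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolova described the global minimizers of $\ell_0$-regularized least squares, for every positive regularization parameter, in terms of the global minimizers of sparsity constrained least squares. We give a short, self-contained proof of this theorem, including the explicit critical parameters and all ties at these parameters. One auxiliary problem, minimized in two orders, reduces the question to the choice of a sparsity level. The critical intervals, taken half-open, are then the level sets of the smallest optimal sparsity level, so they automatically partition the half-line. One chain of inequalities locates the ties. The proof uses no theory of local minimizers, no construction of an envelope and no induction. It applies to every matrix and every data vector.

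**Keywords:** $\ell_0$-regularization; sparsity constraint; global minimizers; critical parameters; partial equivalence.

## 1 Introduction

Sparse approximation of data $d\in\mathbb R^M$ by the columns of a matrix $A\in\mathbb R^{M\times N}$ involves two competing quantities: the error
$$f(u):=\|Au-d\|_2^2$$
and the number $\|u\|_0$ of nonzero entries of $u\in\mathbb R^N$. They are commonly combined in one of two ways:

- the constrained problem, for $k\in\{0,\dots,N\}$,
$$(\mathcal C_k)\qquad \text{minimize } f(u)\quad\text{subject to}\quad \|u\|_0\le k;$$
- the regularized problem, for $\beta>0$,
$$(\mathcal R_\beta)\qquad \text{minimize } f(u)+\beta\|u\|_0 .$$

Their sets of global minimizers, or optimal sets, are denoted by $\widehat C_k$ and $\widehat R_\beta$. The optimal value of $(\mathcal C_k)$ is denoted by $c_k$.

The main result of Nikolova [7, Theorems 7 and 8] expresses every $\widehat R_\beta$ through the sets $\widehat C_k$, using critical parameters computed from the values $c_k$. It is stated there for $\operatorname{rank}A=M<N$ and $d\ne0$.

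*Our purpose is to derive this result directly from the definitions.* Throughout, $A$ and $d$ are arbitrary.

### 1.1 A brief review of earlier proofs

The proof in [7] first studies the supports of the constrained solutions and the strict local minimizers of $(\mathcal R_\beta)$, using three results from [6]. It then excludes gaps between the parameter intervals by contradiction, and locates the ties by a separate monotonicity argument. As written, it passes through twelve lemmas (Lemmas 1–7 and 9–13) and several intermediate theorems and propositions.

Soussen, Idier, Duan and Brie [8, Theorems 1 and 2] use the concave envelope of a finite family of lines. They show that between its breakpoints the optimal supports are those of some constrained problem. These statements do not give the explicit parameters or the exact optimal sets at the breakpoints. Zhang and Li [9, Theorems 2.7 and 3.8] treat more general error terms. They use one recursion to reduce the problem to finitely many lines and another to construct the breakpoints.

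The selection of one model from a finite list by a linear penalty is also classical in statistics. Breaking ties in favor of the smallest model is standard there; see Breiman et al. [2] and Haynes, Eckley and Fearnhead [4]. Arlot and Massart [1, Proposition 1] construct recursively the half-open intervals on which the selected model is constant. Hocking and Vargovich [5, Theorem 1] obtain the path by induction on the number of models.

We borrow this tie-breaking rule. The fact that a penalized minimizer solves the constrained problem at its own level is due to Everett [3], and Lemma 1 is a form of the reduction in [7, 9]. Definitions 1 and 2 and the computation in Lemma 2(a) come from [7], where inequality (4) also appears for consecutive effective indexes. Everything we use is proved below.

### 1.2 Main contributions

The theorem is Nikolova's. Our contribution is its proof, which has three steps.

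- Minimizing over pairs $(u,k)$ in two orders yields at once the existence of regularized solutions, their decomposition into constrained optimal sets, and their exact sparsity (Lemma 1).
- The intervals $[\beta_k,\beta_k^U)$ formed from the parameters of [7] are the level sets of a single function (Lemma 2(b)). They therefore partition $[0,+\infty)$, and the path does not have to be constructed (Proposition 1).
- The single chain of inequalities (7) settles all remaining sparsity levels, both those that tie at a critical parameter and those that are never selected.

We have not seen the theorem proved in this way before.

### 1.3 Paper overview

The three steps occupy section 2, section 3 and subsection 4.1. Quasi-complete equivalence is deduced in subsection 4.2, and extensions are given in section 5. Appendix A contains a converse that is not needed for the main theorem.

### 1.4 Notation

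Each $\widehat C_k$ is nonempty: the feasible set is a finite union of subspaces, and on each subspace $f$ attains its minimum by orthogonal projection. Clearly $c_0\ge\dots\ge c_N$. We set
$$L:=\min\{k\mid c_k=c_N\},\qquad \mathbb I_L^0:=\{0,\dots,L\}.\tag{1}$$
Under the assumptions of [7] one has $c_N=0<c_0$, so $L$ is the constant used there.

For $\beta\ge0$ we call $c_k+\beta k$ the *cost* of the level $k$. The nonempty set of levels of least cost is
$$K_\beta:=\operatorname*{arg\,min}_{k\in\mathbb I_L^0}\ (c_k+\beta k).\tag{2}$$

## 2 A joint optimality condition for $(\mathcal C_k)$ and $(\mathcal R_\beta)$

**Lemma 1.** *Let $\beta>0$. Then $\widehat R_\beta=\bigcup_{k\in K_\beta}\widehat C_k$. Moreover, $\|u\|_0=k$ whenever $k\in K_\beta$ and $u\in\widehat C_k$.*

*Proof.* Minimize $f(u)+\beta k$ over the pairs $(u,k)$ with $k$ an integer and $\|u\|_0\le k\le N$.

For fixed $u$, the only best $k$ is $\|u\|_0$. So the optimal pairs are the $(u,\|u\|_0)$ with $u\in\widehat R_\beta$.

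For fixed $k$, the best vectors form $\widehat C_k$ and give the value $c_k+\beta k$. A level $k>L$ is worse than $L$, since $c_k=c_L$. So the optimal pairs are also the $(u,k)$ with $k\in K_\beta$ and $u\in\widehat C_k$.

Comparing the two descriptions proves both claims. $\square$

## 3 Parameter values for the selection of a sparsity level

### 3.1 The critical parameters

**Definition 1** ([7, Definition 3]). For $0\le k<n\le L$, let $s(k,n):=\dfrac{c_k-c_n}{n-k}\ge0$. Set $\beta_L:=0$, $\beta_0^U:=+\infty$, and otherwise
$$\beta_k:=\max_{k<n\le L}s(k,n),\qquad \beta_k^U:=\min_{0\le n<k}s(n,k).\tag{3}$$

By this definition,
$$\beta_n^U\le s(k,n)\le\beta_k\qquad\text{whenever } k<n.\tag{4}$$

**Lemma 2.** *For $\beta\ge0$ and $k\in\mathbb I_L^0$:*

(a) $k\in K_\beta\iff\beta_k\le\beta\le\beta_k^U$;

(b) $k=\min K_\beta\iff\beta_k\le\beta<\beta_k^U$.

*Proof.* For any two levels $m<n$,
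$$(c_n+\beta n)-(c_m+\beta m)=(n-m)\bigl(\beta-s(m,n)\bigr).$$
Hence $\beta\ge\beta_k$ means that every level above $k$ costs at least as much as $k$. Likewise, $\beta\le\beta_k^U$ (resp., $\beta<\beta_k^U$) means that every level below $k$ costs at least as much as (resp., strictly more than) $k$. The first condition is void for $k=L$, and the second is void for $k=0$. $\square$

### 3.2 The effective parameters

**Definition 2** ([7, Definition 4]). Set
$$J:=\{k\in\mathbb I_L^0\mid\beta_k<\beta_k^U\},\qquad J^E:=\{k\in\mathbb I_L^0\mid\beta_k=\beta_k^U\}.$$
The elements of $J$ are denoted by $J_0<\dots<J_p$, and $\beta_{J_{-1}}:=+\infty$.

**Proposition 1.** *One has $J_0=0$, $J_p=L$, and $\beta_{J_i}^U=\beta_{J_{i-1}}$ for $0\le i\le p$.*

*Proof.* By Lemma 2(b), the intervals $[\beta_k,\beta_k^U)$ with $k\in J$ are the nonempty level sets of the function $\beta\mapsto\min K_\beta$. Hence they partition $[0,+\infty)$. By (4) they run from right to left as $k$ increases, so consecutive ones share an endpoint. The unbounded interval has index $0$, and the interval containing $0$ has index $\min K_0=L$. $\square$

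## 4 Equivalence between the optimal sets of $(\mathcal C_k)$ and $(\mathcal R_\beta)$

### 4.1 Partial equivalence

Parts (a) and (b) below give [7, Theorem 7]. Parts (c) and (d) give [7, Theorem 8].

**Theorem 1.** *For any $A\in\mathbb R^{M\times N}$ and $d\in\mathbb R^M$, the following hold.*

(a) *One has $0=\beta_{J_p}<\dots<\beta_{J_0}<+\infty$. In particular,*
$$\Bigl(\bigcup_{i=1}^p[\beta_{J_i},\beta_{J_{i-1}}]\Bigr)\cup[\beta_{J_0},+\infty)=[0,+\infty).$$

(b) *For $0\le i\le p$ and every $\beta\in(\beta_{J_i},\beta_{J_{i-1}})$, one has $\widehat R_\beta=\widehat C_{J_i}$.*

(c) *For $0\le i<p$,*
$$\widehat R_{\beta_{J_i}}=\widehat C_{J_i}\cup\widehat C_{J_{i+1}}\cup\bigcup_{m\in E_i}\widehat C_m,\tag{5}$$
*where*
$$E_i:=\{m\in J^E\mid\beta_m=\beta_{J_i}\}=\{m\in J^E\mid J_i<m<J_{i+1}\}.\tag{6}$$

(d) *The sets $\widehat C_m$ with $m\in J\cup J^E$ are pairwise disjoint.*

*Proof.* Part (a) follows from Proposition 1, since $\beta_{J_i}<\beta_{J_i}^U$ and $\beta_L=0$.

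By Lemmas 1 and 2(a), for $\beta>0$ the set $\widehat R_\beta$ is the union of those $\widehat C_m$ whose interval $[\beta_m,\beta_m^U]$ contains $\beta$. We list these intervals.

- For $m=J_i$, the interval is $[\beta_{J_i},\beta_{J_{i-1}}]$, by Proposition 1.
- Any other $m\in\mathbb I_L^0$ satisfies $J_i<m<J_{i+1}$ for exactly one $i<p$. Then (4) and Proposition 1 give
$$\beta_m^U\ \le\ \beta_{J_i}\ =\ \beta_{J_{i+1}}^U\ \le\ \beta_m.\tag{7}$$
So the interval is the single point $\beta_{J_i}$ if $m\in J^E$, and is empty otherwise.

Since the $\beta_{J_i}$ decrease strictly, this list gives (b), (5) and (6). It also shows that the interval of each $m\in J\cup J^E$ contains a positive $\beta$. By Lemma 1, $\|u\|_0=m$ for all $u\in\widehat C_m$, which gives (d). $\square$

**Discussion on Theorem 1.** No genericity or uniqueness assumption was made, so the theorem covers ties both between sparsity levels and within one level. Proposition 1 also forces equality in (4) for $(k,n)=(J_i,J_{i+1})$. This recovers the formula of [7, Proposition 3(b)]:
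$$\beta_{J_i}=\frac{c_{J_i}-c_{J_{i+1}}}{J_{i+1}-J_i},\qquad 0\le i<p.\tag{8}$$

### 4.2 Quasi-complete equivalence

The next statement contains [7, Theorem 9]. Write $\delta_k:=c_k-c_{k+1}$ for $0\le k<L$, and $\beta_{-1}:=+\infty$.

**Corollary 1.** *Suppose that $\{\delta_k\}_{k=0}^{L-1}$ or $\{\beta_k\}_{k=0}^{L}$ is strictly decreasing. Then:*

(a) *$\widehat R_\beta=\widehat C_k$ for $0\le k\le L$ and $\beta\in(\beta_k,\beta_{k-1})$;*

(b) *for $0\le k<L$, one has $\beta_k=\delta_k$, and $\widehat R_{\beta_k}$ is the disjoint union of $\widehat C_k$ and $\widehat C_{k+1}$.*

*Proof.* By Theorem 1 and (8), it suffices to show that $J=\mathbb I_L^0$. We already know that $0,L\in J$.

The number $s(k,n)$ is the mean of $\delta_k,\dots,\delta_{n-1}$. So if $\{\delta_k\}$ decreases strictly, then $\beta_k=\delta_k<\delta_{k-1}=\beta_k^U$ for $0<k<L$, as required.

If $\{\beta_k\}$ decreases strictly, then (7) cannot hold with $J_i<m$, so again no level lies outside $J$. $\square$

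## 5 Conclusions and extensions

Partial equivalence rests on the fact that each parameter has exactly one smallest optimal sparsity level. The least squares structure entered sections 2–4 only through the nonemptiness of the sets $\widehat C_k$.

Consequently, Theorem 1 and Corollary 1 hold, with the same proofs, for any real function $f$ on a set $X$ and any $g:X\to\{0,\dots,N\}$ in place of $\|\cdot\|_0$, *provided that $f$ attains its minimum on $\{g\le k\}$ for every $k\in\{0,\dots,N\}$*. This covers two extensions proposed in [7, section 8]:

- least squares with complex $A$, $d$ and $u$;
- least squares with $g(u)=\|Du\|_0$ for an arbitrary matrix $D$, the levels ranging up to the number of rows of $D$.

In both cases each set $\{g\le k\}$ is a finite union of subspaces, so the minima are attained.

## A The converse statements

For completeness we recover the necessary and sufficient conditions of [7, Theorem 6]. Here $f(u)=\|Au-d\|_2^2$ and the penalty is $\|u\|_0$. This result is not claimed in the general setting of section 5.

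**Proposition 2.** *Let $\beta>0$ and $k\in\mathbb I_L^0$. If $\beta_k\le\beta\le\beta_k^U$, then $\widehat C_k\subseteq\widehat R_\beta$. Otherwise $\widehat C_k\cap\widehat R_\beta=\varnothing$. Moreover, $\widehat C_k=\widehat R_\beta$ if and only if $\beta_k<\beta<\beta_k^U$.*

*Proof.* Suppose that $n\le L$ and that some $u\in\widehat C_n$ has $j:=\|u\|_0<n$. Any change in a single coordinate keeps $u$ feasible for $(\mathcal C_n)$, so $\nabla f(u)=0$. By convexity $f(u)=c_N$. Hence $c_j=c_N$ with $j<L$, which contradicts (1).

Thus $\|u\|_0=n$ on $\widehat C_n$ for every $n\le L$, and the nonempty sets $\widehat C_0,\dots,\widehat C_L$ are pairwise disjoint. The first two claims now follow from Lemmas 1 and 2(a). Also, $\widehat C_k=\widehat R_\beta$ holds exactly when $K_\beta=\{k\}$. By the identity in the proof of Lemma 2, and since $\beta>0=\beta_L$, this is equivalent to $\beta_k<\beta<\beta_k^U$. $\square$
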